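\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\numberwithin{equation}{section}

\title{A short proof of the quenched limit\\ of randomly connected neuronal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cortical neurons interact through random synaptic weights and random delays, which are correlated with each other. Qui\~ninao and Touboul stated that each neuron of such a network converges almost surely, as the network grows, to the solution of a McKean--Vlasov equation with distributed delays. We give a short proof under their hypotheses: finitely many populations, Lipschitz coefficients, interactions dominated by a square-integrable function of the weight, bounded delays, a translation-invariant environment and chaotic square-integrable initial conditions. One contraction estimate constructs the networks and their limit. It also shows that, in root mean square on a bounded time interval, the network of size $N$ is within $O(N^{-1/2})$ of the limit and within $O(N^{-1})$ of the network of size $N+1$. The product of these rates is summable, and almost sure convergence along the whole sequence follows from the Cauchy--Schwarz inequality.
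\end{abstract}

\tableofcontents

\medskip
\hrule

\section*{Introduction}

A cortical neuron is a noisy nonlinear unit that receives signals from thousands of other cells. The distance between two cells affects both the chance that they are connected and the time a signal takes to pass between them. Macroscopic models such as that of Wilson and Cowan~\cite{WC} replace this architecture by a few averaged quantities, and mean-field limits justify the replacement. Since a brain has only one wiring diagram, the relevant limits are \emph{quenched}: they hold for almost every realization of the connections.

Following work of Touboul on random delays~\cite{T12}, Qui\~ninao and Touboul~\cite{QT} formulated such a limit for networks with correlated weights and delays. They use the coupling method of McKean~\cite{McK} and Sznitman~\cite{Sz}, in three stages: a fixed point argument for the network, another for the limit equation, and a Gronwall estimate for the difference. This gives a mean square error of order $1/N$, averaged over the environment. That bound is not summable, so by itself it yields almost sure convergence only along subsequences. Their main theorem asserts it for the whole sequence.

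Later work has gone in several directions. Mehri, Scheutzow, Stannat and Zangeneh~\cite{MSSZ} prove mean square convergence for networks with delays, jumps and monotone coefficients. Almost sure convergence is usually obtained through a fourth stage, based on higher moments. For example, Amorino, Puel and Shevchenko~\cite{APS} use a concentration inequality, for additive noise and initial laws with all moments. Touboul~\cite{T26} surveys the field and proves quenched convergence for firing-rate networks without delays, in a wide range of scalings, when the couplings are independent and have a fourth moment. The hypotheses of~\cite{QT} provide only two moments, and they allow multiplicative noise and dependence between the inputs of different neurons.

The purpose of this paper is to prove the theorem of~\cite{QT}, under those hypotheses and along the whole sequence, from a single estimate on the dynamics. The networks of all sizes and their limit are fixed points of $\frac12$-contractions of one space. The distance between two of them is therefore controlled by the difference of their interaction terms \emph{at the same argument}. We apply this twice, comparing size $N$ with the limit and with size $N+1$. For the error $D_N$ of a given neuron we obtain
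\[
\|D_N\|_2\le CN^{-1/2},\qquad \|D_{N+1}-D_N\|_2\le CN^{-1}.
\]
Hence $\sum_N|D_{N+1}^2-D_N^2|$ has finite expectation, and $D_N\to0$ almost surely.

The ingredients have classical sources. The coupling and the variance computation are those of~\cite{Sz,QT}, and the weighted norm is Bielecki's~\cite{Bi}. Treating a particle system and its limit as instances of one problem is an idea of Tanaka~\cite{Ta}, developed for additive noise in~\cite{CDFM} and for networks in~\cite{CD}. McKean~\cite{McK} compared exchangeable systems of different sizes in order to construct their limit. For averages of uncorrelated variables, the two rates above are what underlies Rajchman's strong law~\cite[Theorem~5.1.2]{Ch}; see also~\cite{Ly}. Our contribution is to observe that the network inherits both rates from the estimate that constructs it, with no exchangeability, and that nothing else is needed.

Section~\ref{sec:setting} describes the model and Section~\ref{sec:results} states the results, including a correction to the annealed theorem of~\cite{QT}. Section~\ref{sec:application} gives an example and Section~\ref{sec:proofs} contains the proofs. Appendix~\ref{app:redrawn}, which the main proof does not use, treats a variant in which the connections are drawn again for each $N$.

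\section{Setting of the problem}\label{sec:setting}

Fix a time horizon $T>0$, a maximal delay $\tau<\infty$ and a number $P$ of populations. Neuron $i\ge1$ belongs to population $p(i)\in\{1,\dots,P\}$. The network of size $N$ consists of the neurons $1,\dots,N$, of which $N_\gamma$ belong to population $\gamma$. We assume throughout:
\begin{itemize}
\item[(H0)] For every $\gamma$, the ratio $N_\gamma/N$ has a positive limit.
\end{itemize}
After renumbering finitely many neurons, we may suppose that $p(\gamma)=\gamma$ for $\gamma\le P$. There is then $c>0$ such that $N_\gamma\ge cN$ for all $\gamma$ and all $N\ge P$.

The noise is defined on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$. Neuron $i$ has a $d'$-dimensional $(\mathcal F_t)$-Brownian motion $W^i$ and an $\mathcal F_0$-measurable initial condition $\zeta^i\in C([-\tau,0],\R^d)$. The pairs $(\zeta^i,W^i)$ are independent, the law of $\zeta^i$ depends only on $p(i)$, and $\EE\sup_t|\zeta^i_t|^2<\infty$. Such initial conditions are called \emph{chaotic and square integrable}.

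The \emph{environment} is an array of weights and delays $(w_{ij},\tau_{ij})\in\R\times[0,\tau]$, $i,j\ge1$, drawn once on a second space $(\Omega',\mathcal F',\mathcal P)$ with expectation $\mathcal E$. It is \emph{translation invariant} if, for each fixed $i$, the pairs $(w_{ij},\tau_{ij})$, $j\ge1$, are independent, and the pair of index $j\neq i$ has a law $\Lambda_{p(i)p(j)}$ depending only on the two populations. Different rows of the array may depend on each other in any way, as may the weight and the delay of one connection.

For $i\le N$ and $\alpha=p(i)$, the state $X^{i,N}$ equals $\zeta^i$ on $[-\tau,0]$ and satisfies on $[0,T]$
\begin{equation}\label{eq:network}
dX^{i,N}_t=\Big(f_\alpha(t,X^{i,N}_t)+\sum_{j\le N}\frac{b_{\alpha p(j)}\big(w_{ij},X^{i,N}_t,X^{j,N}_{t-\tau_{ij}}\big)}{N_{p(j)}}\Big)dt+g_\alpha(t,X^{i,N}_t)\,dW^i_t .
\end{equation}
The coefficients are Borel functions, with values in $\R^d$ for $f_\alpha$ and $b_{\alpha\gamma}$, and in $\R^{d\times d'}$ for $g_\alpha$. Vectors and matrices carry the Euclidean norm.

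We work under $\bP=\PP\otimes\mathcal P$, with the usual augmentation of the filtration $\mathcal F_t\otimes\mathcal F'$, so that the environment is known at time $0$. We write $\bE$ for the expectation and $\|\cdot\|_q$ for the norm of $L^q(\bP)$. A \emph{solution} has continuous adapted coordinates with square-integrable suprema.\footnote{Integrability is no restriction. Under the hypotheses below, $f_\alpha$ and $g_\alpha$ grow at most linearly, and the interaction term is bounded by a square-integrable variable that does not depend on time or state. The textbook moment bound for such equations~\cite[Section~2.4]{Mao} applies to every continuous adapted solution.}

\section{Main results}\label{sec:results}

The hypotheses are those of~\cite{QT}, and our first three statements carry the same numbers as their counterparts there.

\begin{prop}\label{prop:network}
Suppose that there are finite constants $L,\bar k,K$ and Borel functions $\bar K_{\alpha\gamma}$ such that, for all indices and arguments:
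\begin{itemize}
\item[\upshape(H1)] $f_\alpha(t,\cdot)$ and $g_\alpha(t,\cdot)$ are $L$-Lipschitz;
\item[\upshape(H2)] $|b_{\alpha\gamma}(w,x,y)-b_{\alpha\gamma}(w,x',y')|\le L(|x-x'|+|y-y'|)$;
\item[\upshape(H3)] $|b_{\alpha\gamma}(w,x,y)|^2\le\bar K_{\alpha\gamma}(w)$ and $\mathcal E[\bar K_{p(i)p(j)}(w_{ij})]\le\bar k$;
\item[\upshape(H4)] $x^Tf_\alpha(t,x)+\frac12|g_\alpha(t,x)|^2\le K(1+|x|^2)$.
\end{itemize}
Then for each $N\ge P$ the system~\eqref{eq:network} has a unique solution. For almost every environment, this is also the unique solution on $\Omega$ of the system with frozen weights and delays.
\end{prop}

It suffices that (H2) hold for almost every value of the weights, since $b_{\alpha\gamma}$ can be set to zero at the other values.

\subsection{The mean-field equation}

For a probability measure $\mu$ on $C([-\tau,T],\R^d)$, put
\begin{equation}\label{eq:bbar}
\bar b_{\alpha\gamma}(t,x,\mu)=\iint b_{\alpha\gamma}(w,x,y_{t-s})\,\Lambda_{\alpha\gamma}(dw,ds)\,\mu(dy).
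\end{equation}
The limit $\bar X^i$ of neuron $i$, with $\alpha=p(i)$, equals $\zeta^i$ on $[-\tau,0]$ and satisfies
\begin{equation}\label{eq:meanfield}
d\bar X^i_t=\Big(f_\alpha(t,\bar X^i_t)+\sum_{\gamma=1}^P\bar b_{\alpha\gamma}(t,\bar X^i_t,m^\gamma)\Big)dt+g_\alpha(t,\bar X^i_t)\,dW^i_t,
\qquad m^\gamma=\Law(\bar X^\gamma).
\end{equation}
The equations with $i\le P$ form the closed McKean--Vlasov system of~\cite{QT}. The others define copies of its components, driven by the data of the remaining neurons.

\begin{theo}\label{theo:meanfield}
Assume {\upshape(H1)--(H4)} and translation invariance. The McKean--Vlasov system has a unique solution, and so does the full system~\eqref{eq:meanfield}. Each $\bar X^i$ is adapted to the completed filtration generated by $(\zeta^i,W^i)$ and has law $m^{p(i)}$. In particular, the $\bar X^i$ are independent and do not depend on the environment.
\end{theo}

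\subsection{Quenched convergence in the translation-invariant case}

\begin{theo}[Quenched convergence]\label{theo:quenched}
Assume {\upshape(H0)--(H4)}, a translation-invariant environment and chaotic square-integrable initial conditions. Fix $i$ and let
\[
D_N=\sup_{-\tau\le t\le T}|X^{i,N}_t-\bar X^i_t| .
\]
There is a constant $C$, independent of $i$ and $n$, such that for all $n\ge\max(i,P)$,
\begin{equation}\label{eq:rates}
\bE\,D_n^2\le\frac Cn,\qquad \bE\sup_{N\ge n}D_N^2\le\frac C{\sqrt n}.
\end{equation}
Moreover, for $\mathcal P$-almost every environment:
\begin{itemize}
\item[\upshape(a)] for every $i$, $D_N\to0$ both $\PP$-almost surely and in $L^2(\PP)$;
\item[\upshape(b)] for all distinct $i_1,\dots,i_k$, the law of $(X^{i_1,N},\dots,X^{i_k,N})$ under $\PP$ converges weakly to $m^{p(i_1)}\otimes\dots\otimes m^{p(i_k)}$.
\end{itemize}
\end{theo}

\subsection{Annealed convergence with random row laws}

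Qui\~ninao and Touboul also let the law of a row vary from neuron to neuron. We say that the environment has \emph{random row laws} if the following holds. There are independent vectors of random probability measures $\Lambda^i=(\Lambda^i_\gamma)_{\gamma\le P}$ on $\Omega'$, whose distributions depend only on $p(i)$. Given all of them, each row has independent entries, and $(w_{ij},\tau_{ij})$ has law $\Lambda^i_{p(j)}$.

Theorem~4 of~\cite{QT} asserts that, if $b$ does not depend on $x$, the network averaged over the disorder converges to~\eqref{eq:meanfield} with $\Lambda_{p(i)\gamma}=\mathcal E\Lambda^i_\gamma$. This needs a correction. Take $P=d=1$, $f=g=0$, $\zeta^i=0$ and
\[
b(w,x,y)=\one_{\{w=1\}}\big(1+\min(y^2,1)\big),\qquad (w_{ij},\tau_{ij})=(\eta_i,1),
\]
where the $\eta_i$ are independent and uniform on $\{0,1\}$. Then $X^{i,N}_t=\eta_it$ on $[0,1]$, and
\[
X^{i,N}_2=\eta_i\Big(2+\frac1{3N}\sum_{j\le N}\eta_j\Big)\longrightarrow\frac{13}6\,\eta_i .
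\]
The averaged equation gives $\bar X_t=t/2$ on $[0,1]$ and $\bar X_2=25/24$, so neither the laws nor the means agree. In the correct limit, each neuron keeps its own row law.

\begin{theo}[Annealed convergence]\label{theo:annealed}
Assume {\upshape(H0)--(H4)}, random row laws and chaotic square-integrable initial conditions. In the equation for $\bar X^i$, replace $\Lambda_{\alpha\gamma}$ by $\Lambda^i_\gamma$, and let $m^\gamma$ be the law of $\bar X^\gamma$ under $\bP$. The resulting system has a unique solution, \eqref{eq:rates} and {\upshape(a)} hold, and {\upshape(b)} holds for the laws under $\bP$.
\end{theo}

\section{Application: the firing-rate model on a circle}\label{sec:application}

Consider a periodic version of the example in~\cite{QT}. Place the neurons of one population independently and uniformly on a circle of length $a$, and let $\rho_{ij}$ be their distances along it. Set $\tau_{ij}=\tau_s+\rho_{ij}$. Given the positions, let the $w_{ij}$ be independent Bernoulli variables with parameters $e^{-\beta\rho_{ij}}$, where $\beta,\tau_s>0$.

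Given the position of neuron $i$, the $\rho_{ij}$ with $j\ne i$ are independent and uniform on $[0,a/2]$, whatever that position is. The environment is thus translation invariant, although its rows are dependent. Take $f(t,x)=-x/\theta$ with $\theta>0$, a constant $g=\sigma$, and $b(w,x,y)=\bar J\one_{\{w=1\}}S(y)$ with $S$ bounded and Lipschitz. By Theorem~\ref{theo:quenched}, for almost every placement and wiring, neuron $i$ converges almost surely and uniformly on $[0,T]$ to the solution of
\[
d\bar X^i_t=\Big(-\frac{\bar X^i_t}\theta+\frac{2\bar J}a\int_0^{a/2}e^{-\beta r}\,\EE\big[S(\bar X^i_{t-\tau_s-r})\big]dr\Big)dt+\sigma\,dW^i_t .
\]

\section{Proofs}\label{sec:proofs}

For a path $x$, write $|x|^*_t=\sup_{0\le s\le t}|x_s|$. Given $\lambda>0$, let $\cS$ be the set of sequences $\bX=(X^i)_{i\ge1}$ of continuous adapted processes with $X^i=\zeta^i$ on $[-\tau,0]$ and
\[
\|\bX\|_\lambda:=\sup_{i\ge1}\ \sup_{0\le t\le T}e^{-\lambda t}\big\||X^i|^*_t\big\|_2<\infty .
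\]
This set contains $(\zeta^i_{t\wedge0})_{i\geq1}$ and is complete for the distance $\|\bX-\bY\|_\lambda$. With $\alpha=p(i)$, the input to neuron $i$ is, for finite $N\ge P$ and for $N=\infty$ respectively,
\[
B^{i,N}_t(\bX)=\sum_{j\le N}\frac{b_{\alpha p(j)}(w_{ij},X^i_t,X^j_{t-\tau_{ij}})}{N_{p(j)}},
\qquad
B^{i,\infty}_t(\bX)=\sum_{\gamma=1}^P\bar b_{\alpha\gamma}\big(t,X^i_t,\Law(X^\gamma)\big).
\]
In both cases it is a sum of $P$ averages of $b$, and by (H3) each average has $L^2$ norm at most $\sqrt{\bar k}$. For $P\le N\le\infty$, let $\Phi_N(\bX)^i$ equal $\zeta^i$ on $[-\tau,0]$ and set, for $t\ge0$,
\[
\Phi_N(\bX)^i_t=\zeta^i_0+\int_0^t\big(f_\alpha(s,X^i_s)+B^{i,N}_s(\bX)\big)ds+\int_0^tg_\alpha(s,X^i_s)\,dW^i_s .
\]
The neurons $i>N$ thus receive input from the network without acting on it. This lets all sizes share the space $\cS$.

\begin{lem}\label{lem:contraction}
Assume {\upshape(H1)--(H4)}. For some $\lambda$ depending only on $L$ and $P$, every $\Phi_N$, $P\le N\le\infty$, is a $\frac12$-contraction of $\cS$. The fixed points $\bX^N=(X^{i,N})_{i\geq1}$ satisfy, for $P\le N,M\le\infty$,
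\begin{equation}\label{eq:compare}
\|\bX^N-\bX^M\|_\lambda\le2T\sup_{i,t}\big\|B^{i,N}_t(\bX^M)-B^{i,M}_t(\bX^M)\big\|_2 .
\end{equation}
\end{lem}

\begin{proof}
Taking $x=0$ in (H4) gives $|g_\alpha(t,0)|^2\le2K$. Taking for $x$ a unit vector along $f_\alpha(t,0)$ and using (H1) gives $|f_\alpha(t,0)|\le2K+L$. So $f_\alpha$ and $g_\alpha$ grow at most linearly. The integrands in $\Phi_N(\bX)$ are then bounded in $L^2$, uniformly in $i$ and $s$, and $\Phi_N(\bX)\in\cS$ by Doob's inequality.

Let $\bX,\bY\in\cS$ and $\delta=\|\bX-\bY\|_\lambda$. Since the initial conditions agree, $|X^j_{s-u}-Y^j_{s-u}|\le|X^j-Y^j|^*_s$ for every delay $u\in[0,\tau]$. Hence (H2) and Minkowski's inequality give
\[
\big\|B^{i,N}_s(\bX)-B^{i,N}_s(\bY)\big\|_2\le2PL\,\delta e^{\lambda s},
\]
where for $N=\infty$ we integrate (H2) against $\Lambda_{\alpha\gamma}\otimes\Law(X^\gamma,Y^\gamma)$. By (H1), Doob's inequality and It\^o's isometry,
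\begin{align*}
\big\||\Phi_N(\bX)^i-\Phi_N(\bY)^i|^*_t\big\|_2
&\le(2P+1)L\delta\int_0^te^{\lambda s}ds+2L\delta\Big(\int_0^te^{2\lambda s}ds\Big)^{1/2}\\
&\le\Big(\frac{(2P+1)L}\lambda+L\sqrt{\frac2\lambda}\,\Big)\delta e^{\lambda t}.
\end{align*}
Choose $\lambda$ so that the last bracket is at most $\frac12$. Banach's theorem provides the fixed points, and
\[
\|\bX^N-\bX^M\|_\lambda\le\tfrac12\|\bX^N-\bX^M\|_\lambda+\|\Phi_N(\bX^M)-\Phi_M(\bX^M)\|_\lambda .
\]
In the last term everything cancels except the time integrals of the inputs. This gives~\eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:network} and Theorem~\ref{theo:meanfield}]
The first $N$ coordinates of $\bX^N$ solve~\eqref{eq:network}, and $(\bar X^i)_i:=\bX^\infty$ is the unique solution of~\eqref{eq:meanfield} in $\cS$. The contraction estimate also holds when $i$ is restricted to a finite set containing $\{1,\dots,N\}$, or containing $\{1,\dots,P\}$ if $N=\infty$. It holds for deterministic weights and delays too. This gives all the uniqueness assertions. By Fubini's theorem, applied to elementary approximations of the stochastic integrals, a solution on the product space solves the frozen system for almost every environment.

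Finally, iterate $\Phi_\infty$ starting from $(\zeta^i_{t\wedge0})_i$. The map $\Phi_\infty$ involves neither the environment nor the other coordinates, except through their laws. So coordinate $i$ of each iterate is an adapted functional of $(\zeta^i,W^i)$, and this functional depends only on $p(i)$. Adaptedness and equality of laws within a population pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:quenched}]
Constants $C$ do not depend on $i$, $n$ or $N$.

\medskip\noindent\emph{Comparison with the limit.}
Fix $i$ and $t$, and let $\alpha=p(i)$. We have
\begin{equation}\label{eq:xi}
\begin{gathered}
B^{i,N}_t(\bX^\infty)-B^{i,\infty}_t(\bX^\infty)=\sum_{j\le N}\frac{\xi_j}{N_{p(j)}},\\
\xi_j=b_{\alpha p(j)}(w_{ij},\bar X^i_t,\bar X^j_{t-\tau_{ij}})-\bar b_{\alpha p(j)}(t,\bar X^i_t,m^{p(j)}),
\end{gathered}
\end{equation}
and $\|\xi_j\|_2\le2\sqrt{\bar k}$. By Theorem~\ref{theo:meanfield} and translation invariance, the triples $U_j=(w_{ij},\tau_{ij},\bar X^j)$, $j\ge1$, are independent, and $U_j$ has law $\Lambda_{\alpha p(j)}\otimes m^{p(j)}$ for $j\ne i$. Thus $\xi_j$ is a function of $(U_i,U_j)$ whose integral in $U_j$ vanishes when $j\ne i$. Of two distinct indices $j,l$, one, say $j$, differs from $i$. Integrating first in $U_j$ gives $\bE[\xi_j^T\xi_l]=0$. The sum in~\eqref{eq:xi} therefore has second moment at most $4\bar k\sum_\gamma1/N_\gamma$, and~\eqref{eq:compare} yields
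\begin{equation}\label{eq:limit}
\|\bX^N-\bX^\infty\|_\lambda\le CN^{-1/2}.
\end{equation}

\noindent\emph{Comparison with the next network.}
Passing from $B^{i,N}_t(\bX)$ to $B^{i,N+1}_t(\bX)$ changes only the average over population $\gamma=p(N+1)$. The change is the new term minus the old average, divided by $N_\gamma+1$. By (H3), its $L^2$ norm is at most $2\sqrt{\bar k}/(N_\gamma+1)$, whatever $\bX$ is. So~\eqref{eq:compare} yields
\begin{equation}\label{eq:next}
\|\bX^N-\bX^{N+1}\|_\lambda\le CN^{-1}.
\end{equation}

\noindent\emph{Conclusion.}
By~\eqref{eq:limit}, $\|D_N\|_2\le CN^{-1/2}$, which is the first bound in~\eqref{eq:rates}. By~\eqref{eq:next} and the triangle inequality, $\|D_{N+1}-D_N\|_2\le CN^{-1}$. Put $V_n=\sum_{N\ge n}|D_{N+1}^2-D_N^2|$. The Cauchy--Schwarz inequality gives
\[
\bE\,V_n\le\sum_{N\ge n}\|D_{N+1}-D_N\|_2\,\|D_{N+1}+D_N\|_2\le C\sum_{N\ge n}N^{-3/2}\le\frac C{\sqrt n}.
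\]
Hence $D_N^2$ converges $\bP$-almost surely, and its limit is $0$ because $\bE D_N^2\to0$. Telescoping now gives $\sup_{N\ge n}D_N^2\le V_n$, which proves the second bound in~\eqref{eq:rates}.

By Fubini's theorem, for almost every environment we have $D_N\to0$ $\PP$-almost surely and $\EE V_n<\infty$. Dominated convergence then gives $\EE D_N^2\to0$. There are countably many neurons, so (a) follows. It implies (b), since under $\PP$ the $\bar X^i$ are independent with laws $m^{p(i)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:annealed}]
Use $\Lambda^i_\gamma$ in the definition of $B^{i,\infty}$. These are probability measures known at time $0$, with $\mathcal E\int\bar K_{\alpha\gamma}\,d\Lambda^i_\gamma\le\bar k$, so Lemma~\ref{lem:contraction} and the uniqueness argument are unchanged. The iteration now shows that $\bar X^i$ is a function of $(\Lambda^i,\zeta^i,W^i)$ with law $m^{p(i)}$. The $\bar X^i$ are thus independent under $\bP$. Given $\Lambda^i$, row $i$ is independent of $(\Lambda^j)_{j\ne i}$. So the triples $U_j$ are conditionally independent, with conditional law $\Lambda^i_{p(j)}\otimes m^{p(j)}$ for $j\ne i$. The $\xi_j$ are again orthogonal, and the rest of the proof of~\eqref{eq:rates} and (a) is the same. Almost sure convergence and independence give (b) under $\bP$.
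\end{proof}

\section{Discussion}

\subsection{Relationship with the classical coupling argument}

The classical proof estimates the dynamics three times: to construct the network, to construct the limit and to compare them. Lemma~\ref{lem:contraction} does this once, and what remains are two facts about averages. The second of them, which gives~\eqref{eq:next}, uses no independence at all. It replaces the usual passage to almost sure convergence through higher moments of the error.

Under (H3) those moments need not exist. Take $P=d=1$, $f=g=0$ and $b(w,x,y)=w$, with independent, identically distributed weights that have a finite variance and no moment of higher order. Then $D_N=T|N^{-1}\sum_{j\le N}w_{ij}-\mathcal Ew_{11}|$. Thus $\bE D_N^2=T^2\operatorname{Var}(w_{11})/N$ is not summable, while $\bE D_N^q=\infty$ for every $q>2$. This example also shows that the first rate in~\eqref{eq:rates} is optimal.

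\subsection{Perspectives}

We make no claim of optimality for the second rate in~\eqref{eq:rates}. The proof uses global Lipschitz bounds and a fixed number of populations. We have not treated locally Lipschitz models, for which see~\cite{MSSZ}, or the neural field limit in the appendix of~\cite{QT}. Theorem~\ref{theo:annealed} does not cover neurons placed on an interval, where the connection from $j$ to $i$ also carries information on the row law of $j$. It would be natural to try the comparison of consecutive sizes in these settings.

\appendix
\section{Environments drawn again for each size}\label{app:redrawn}

The estimate~\eqref{eq:next} uses the fact that an existing connection does not change when a neuron is added. Almost sure convergence remains true without this. The proof combines Lemma~\ref{lem:contraction} with the truncation commonly used for the Hsu--Robbins theorem~\cite{HR}.

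\begin{prop}
In the setting of Theorem~\ref{theo:quenched}, let the network of size $N$ use its own translation-invariant array $(w^N_{ij},\tau^N_{ij})_{i,j\le N}$ on $\Omega'$. Suppose that the laws $\Lambda_{\alpha\gamma}$ and the bounds in {\upshape(H3)} do not depend on $N$. Then, whatever the joint law of the arrays, $\sum_N\bP(D_N>\varepsilon)<\infty$ for every $\varepsilon>0$. In particular, for almost every environment, $D_N\to0$ $\PP$-almost surely and {\upshape(b)} holds.
\end{prop}

\begin{proof}
Fix $N$ and restrict all sequences to $i\le N$. Put $\kappa_{\alpha\gamma}=\bar K_{\alpha\gamma}^{1/2}$ and
\[
u_N=\sum_{\alpha,\gamma}\int\kappa_{\alpha\gamma}\one_{\{\kappa_{\alpha\gamma}>N\}}\,d\Lambda_{\alpha\gamma},
\qquad
v_N=N^{-3}\sum_{\alpha,\gamma}\int\kappa_{\alpha\gamma}^4\one_{\{\kappa_{\alpha\gamma}\le N\}}\,d\Lambda_{\alpha\gamma}.
\]
Both sequences are summable by (H3), because $\sum_{N<\kappa}\kappa\le\kappa^2$ and $\sum_{N\ge\kappa}\kappa^4N^{-3}\le2\kappa^2$. Let $\hat\Phi$ be the map $\Phi_N$ built from $b_{\alpha\gamma}\one_{\{\kappa_{\alpha\gamma}(w)\le N\}}$, which still satisfies (H2) and (H3), and let $\hat\bX$ be its fixed point.

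For $q\in\{1,4\}$, define $\|\cdot\|_{\lambda,q}$ like $\|\cdot\|_\lambda$, with $L^q$ in place of $L^2$. Write $Z=X^i-Y^i$. By the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities, the stochastic term in the proof of Lemma~\ref{lem:contraction} has $L^q$ norm at most
\[
C\Big\|\Big(|Z|^*_t\int_0^t|Z|^*_s\,ds\Big)^{1/2}\Big\|_q\le C\lambda^{-1/2}e^{\lambda t}\|\bX-\bY\|_{\lambda,q}.
\]
The drift is estimated as before. For a large $\lambda$ independent of $N$, the map $\hat\Phi$ therefore contracts these two distances by a factor $\frac12$ as well. Iterating it from any $\bY\in\cS$ and using Fatou's lemma, we get
\begin{equation}\label{eq:residual}
\|\hat\bX-\bY\|_{\lambda,q}\le2\|\hat\Phi(\bY)-\bY\|_{\lambda,q}.
\end{equation}

First take $q=1$ and $\bY=\bX^N$. Only the discarded interactions remain on the right. Those with $j\ne i$ contribute at most $Cu_N$, and the one with $j=i$ at most $C\bar kN^{-2}$. Thus
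\[
\|\hat\bX-\bX^N\|_{\lambda,1}\le C(u_N+N^{-2}).
\]

Next take $q=4$ and $\bY=\bX^\infty$. Up to a term bounded by $u_N$, the difference of the inputs is $\sum_j\hat\xi_j/N_{p(j)}$, where $\hat\xi_j$ is defined as in~\eqref{eq:xi} from the truncated interaction. Given $U_i$, the $\hat\xi_j$ with $j\ne i$ are independent and centered, with second moments at most $4\bar k$ and fourth moments at most $16N^3v_N$. Expanding the fourth power gives
\[
\bE\Big|\sum_{j\ne i}\frac{\hat\xi_j}{N_{p(j)}}\Big|^4\le\frac{16N^4v_N+3(4\bar kN)^2}{(cN)^4}.
\]
Also $|\hat\xi_i|\le2N$, so $\bE|\hat\xi_i|^4\le16\bar kN^2$. By~\eqref{eq:residual},
\[
\|\hat\bX-\bX^\infty\|_{\lambda,4}^4\le C(u_N^4+v_N+N^{-2}).
\]

Markov's inequality, applied to each of the two differences, gives $\bP(D_N>\varepsilon)\le C_\varepsilon(u_N+v_N+N^{-2})$, which is summable. The Borel--Cantelli lemma and Fubini's theorem finish the proof.
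\end{proof}

\end{document}
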